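\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title[Drift estimation under arbitrary Gaussian noise]{An Exact Criterion and a Sharp Integral Test for Drift Estimation in the Vasicek Model Driven by an Arbitrary Gaussian Process}
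\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine for which continuous Gaussian noises the drift $\theta$ of the Vasicek model can be estimated. The answer is given by one quantity $\CI_T$, computed from the covariance. The drift can be recovered without error from the path on $[0,T]$ if and only if $\CI_T=\infty$, and it has a consistent estimator if and only if $\sup_T\CI_T=\infty$. The latter holds for every noise with variance $O(e^{t\psi(t)})$ if and only if $\int^\infty \dif t/\psi(t)=\infty$. We evaluate the criterion for all self-similar noises. For the non-ergodic model driven by the Lei--Nualart process we find the minimax rates from $n$ samples. At a fixed sampling step, the rate for $\theta$ is exponentially faster than that of least squares based on the whole path.
\end{abstract}
\maketitle

\section{Introduction and main results}

We consider the Gaussian Vasicek model
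\begin{equation}\label{model}
\dif X_t=(\alpha+\theta X_t)\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
often written with $\alpha=\theta\mu$. Throughout, the noise $G=\{G_t:t\ge0\}$ is a centered Gaussian process with continuous paths, $G_0=0$, and covariance $R\not\equiv0$. The model is called non-ergodic when $\theta>0$. For $\alpha=0$ it is the Ornstein--Uhlenbeck (OU) model.

Work on the estimation of $\theta$ has proceeded through sufficient conditions on $G$. For fractional Brownian motion the likelihood is explicit, see \cite{KLB,LR}. Ergodic models are treated in \cite{SV} for noises with stationary increments, and in \cite{CZ} for covariances close to the fractional one. In the non-ergodic case, \cite{EEO,EE} prove consistency of least squares estimators for H\"older continuous noises of polynomial growth, and obtain limit laws under further hypotheses; see also \cite{Lu}. Chen, Gao and Li \cite{CGL} study such hypotheses for the seven noises recalled below. They obtain the rate $T^{1-H}$ for $\mu$ and the rate $T^\beta e^{\theta T}$ for $\theta$, where $\beta$ is $1-H$, $\frac12-H$ or $0$ according to the noise.

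Our purpose is to find conditions that are both necessary and sufficient. Two features of \cite{CGL} lead to this problem. First, its authors observe that the known hypotheses are not phrased in terms of $R$, and they check them case by case in the canonical Hilbert space of $G$. Second, their three exponents suggest that smoother noise makes $\theta$ easier to estimate, and one would like to know how far this goes. It turns out that both matters are governed by the action of integration on that Hilbert space.

\begin{example}\label{ex1}
The Lei--Nualart process \cite{LN} is
\[
G_t=\sqrt{C_H}\int_0^\infty(1-e^{-rt})r^{-H-1/2}\dif W_r,\qquad H\in(0,\tfrac12)\cup(\tfrac12,1).
\]
Here $W$ is a Brownian motion and $C_H>0$ is chosen so that $R(s,t)=\frac12|s^{2H}+t^{2H}-(s+t)^{2H}|$.
\end{example}

\begin{example}\label{ex2}
The trifractional Brownian motion has $R(s,t)=s^{2H}+t^{2H}-(s^{2H'}+t^{2H'})^K$, where $H',K\in(0,1)$ and $H=H'K$.
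\end{example}

\begin{example}\label{ex3}
The other five noises of \cite{CGL} have the following covariances, for those parameters for which the kernel is nonnegative definite:
\begin{enumerate}
\item[(a)] $\frac12[(s+t)^{2H}-\max(s,t)^{2H}]$, with $0<H\le\frac12$;
\item[(b)] $\Gamma(1-2H)\min(s,t)^{2H}$, with $0<H<\frac12$;
\item[(c)] $(s^{2H'}+t^{2H'})^K-\frac12[(s+t)^{2H}+|t-s|^{2H}]$, with $0<H'<1$, $0<K<2$, $H=H'K<1$;
\item[(d)] $\frac{(a+b)^2}{2(a^2+b^2)}(s^{2H}+t^{2H})-\frac{ab}{a^2+b^2}(s+t)^{2H}-\frac12|t-s|^{2H}$, with $0<H<1$, $(a,b)\ne(0,0)$;
\item[(e)] $\frac12[\max(s,t)^{2H}-|t-s|^{2H}]$, with $0<H\le\frac12$.
\end{enumerate}
\end{example}

Now let $G$ be arbitrary, with $R$ known. We treat two models at once and attach a kernel $Q$ to each:
\begin{itemize}
\item[(OU)] $\alpha=0$ and $\theta\in\R$ is unknown; $Q(s,t)=R(s,t)$.
\item[(V)] $\alpha\ne0$ and $\theta\in\R$ are both unknown; $Q(s,t)=R(s,t)+st$.
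\end{itemize}
An estimator $\hat\theta_T$ is a Borel function of $(X_t)_{t\le T}\in C[0,T]$. We say that $\theta$ is \emph{exactly recoverable at time $T$} if some estimator equals $\theta$ almost surely for every value of the unknown parameters. A family of estimators is \emph{consistent} if $\hat\theta_T\to\theta$ in probability as $T\to\infty$ for every such value.

For $t_1,\dots,t_n\in[0,T]$ form the matrices $\Sigma=(Q(t_i,t_j))$ and $\Sigma'=\big(\int_0^{t_i}\int_0^{t_j}Q(u,v)\,\dif v\,\dif u\big)$. Put
\begin{equation}\label{info}
\CI_T=\sup\,\tr\big[(\Sigma+\varepsilon I)^{-1}\Sigma'\big]\in[0,\infty],\qquad \CI_\infty=\sup_T\CI_T,
\end{equation}
where the first supremum is over all finite sets of times and all $\varepsilon>0$.

\begin{theorem}\label{thm-crit}
In each of the models (OU) and (V), for every noise $G$ and every $0<T<\infty$:
\begin{enumerate}
\item[(i)] $\theta$ is exactly recoverable at time $T$ if and only if $\CI_T=\infty$;
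\item[(ii)] $\theta$ has a consistent estimator if and only if $\CI_\infty=\infty$.
\end{enumerate}
Both criteria are unchanged if $\theta$ is restricted to a nonempty open interval, such as $(0,\infty)$. In the model (OU), the laws of $(X_t)_{t\le T}$ for different $\theta$ are all equivalent if $\CI_T<\infty$, and pairwise singular if $\CI_T=\infty$.
\end{theorem}

Thus the sign of $\theta$ plays no role in whether it can be estimated. The next theorem shows that no regularity or structure of the noise is needed for consistency, and it locates the exact limit on the growth of the variance.

\begin{theorem}\label{thm-test}
Let $\psi:[0,\infty)\to[1,\infty)$ be continuous, strictly increasing and unbounded. In each of the models (OU) and (V), a consistent estimator of $\theta$ exists for every noise with $\E G_t^2=O(e^{t\psi(t)})$ if and only if
\begin{equation}\label{tack}
\int_0^\infty\frac{\dif t}{\psi(t)}=\infty .
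\end{equation}
In particular, the bound $\E G_t^2=O(e^{ct^2})$ is sufficient for every $c$, whereas $\E G_t^2=O(e^{t^{2+\varepsilon}})$ is not sufficient for any $\varepsilon>0$.
\end{theorem}

\begin{remark}\label{rem-entire}
Condition \eqref{tack} has the same form as T\"acklind's uniqueness condition for the heat equation \cite{Tac}. To illustrate both theorems, let $G_t=\sum_{k\ge1}\xi_kh_k(t)$, where the $\xi_k$ are independent standard normal, $h_k(t)=t^k/(k!)^\kappa$ and $\kappa>0$. Since $\int_0^th_k=(k+1)^{\kappa-1}h_{k+1}(t)$, Lemma~\ref{lem-HS} gives $\CI_T=\sum_{k\ge2}k^{2\kappa-2}$ for every $T$ in the model (OU). If $\kappa\ge\frac12$, an arbitrarily short record determines $\theta$. If $\kappa<\frac12$, there is no consistent estimator at all. The paths are entire in both cases, so analyticity does not decide the question.
\end{remark}

Suppose next that $G$ is $H$-self-similar with $0<H<1$. By Bochner's theorem, $R(s,t)=(st)^H\int_\R(t/s)^{i\lambda}\nu(\dif\lambda)$ for a finite measure $\nu$. Let $f$ be the density of the absolutely continuous part of $\nu$.

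\begin{theorem}\label{thm-ss}
For every such noise, in the model (OU),
\begin{equation}\label{ssformula}
\CI_T=\frac{T^2}{4\pi}\int_\R\exp\Big(-\frac1\pi\int_\R\frac{\log f(u)\,\dif u}{1+(u-\lambda)^2}\Big)\frac{\nu(\dif\lambda)}{(1+H)^2+\lambda^2}.
\end{equation}
In the model (V), $\CI_T$ is finite if and only if \eqref{ssformula} is finite. For Examples~\ref{ex1}--\ref{ex2}, both $\theta$ and $\alpha$ are exactly recoverable at every time $T>0$. For the five noises of Example~\ref{ex3}, $\theta$ is not exactly recoverable at any finite time.
\end{theorem}

For the smooth noises of \cite{CGL}, a question about optimal rates therefore arises only when the path is sampled. We answer it for Example~\ref{ex1}. Let $\theta>0$, $\alpha=\theta\mu$ with $\mu\in\R$, and observe $X_{k\Delta}$ for $0\le k\le n$. For a polynomial $p(x)=\sum_{k\le n}p_kx^k$ write $X[p]=\sum_kp_kX_{k\Delta}$. Define the Chebyshev and Fej\'er polynomials, of degrees $k$ and $k-1$, by
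\[
\sT_k(\cos^2\phi)=\cos2k\phi,\qquad \sF_k(\cos^2\phi)=\frac{\sin^2k\phi}{k^2\sin^2\phi}.
\]
With $j=\lceil\Delta^{-1/2}\rceil$ and $q=\sF_j\sT_{n-j}$, set
\begin{equation}\label{cheb}
\check a_n=\frac{X[xq]}{X[q]},\qquad \check\theta_n=\frac{\log\check a_n}{\Delta},\qquad \check\mu_n=\frac{X[(x-\check a_n)\sF_{\lfloor n/2\rfloor}]}{\check a_n-1},
\end{equation}
with arbitrary values where these expressions are undefined. These estimators do not involve $H$.

\begin{theorem}\label{thm-disc}
Let $G$ be as in Example~\ref{ex1}. Let $n\to\infty$, with $\Delta=\Delta_n\le1$ and $T=n\Delta\ge T_0$ for some fixed $T_0>0$. Put
\[
\gamma_n=e^{\theta T}\big(1+\sqrt{1-e^{-\theta\Delta}}\big)^{2n}.
\]
\begin{enumerate}
\item[(i)] $\gamma_n(\check\theta_n-\theta)=O_P(1)$ and $(nT)^{1-H}(\check\mu_n-\mu)=O_P(1)$, uniformly for $(\theta,\mu)$ in compact subsets of $(0,\infty)\times\R$.
\item[(ii)] Both rates are locally minimax. For each $(\theta,\mu)$ there is $c>0$ such that, for large $n$, the law of the sample under $(\theta,\mu)$ is within total variation distance $\frac12$ of its law under $(\theta+c/\gamma_n,\mu)$ and of its law under $(\theta,\mu+c(nT)^{H-1})$.
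\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\Delta$, the rate $\gamma_n$ exceeds the continuous-record rate $T^{1-H}e^{\theta T}$ of \cite{CGL} by an exponential factor, and the rate for $\mu$ is the square of the rate $T^{1-H}$ obtained there. For fixed $T$ we have $\gamma_n\sim e^{2\sqrt{\theta Tn}}$, which measures how fast exact recovery is approached. As in \cite{CGL}, the observations are assumed free of measurement error.
\end{remark}

Theorem~\ref{thm-crit} rests on a general fact about Gaussian measures. An operator is quasinilpotent if its spectrum is $\{0\}$. We write $N\in S_2(\CH)$ if $N$ maps $\CH$ into itself and is Hilbert--Schmidt there.

\begin{proposition}\label{prop-rigid}
Let $Y$ be a centered Gaussian vector in a separable Banach space $E$, with Cameron--Martin space $\CH$. Let $N$ be a bounded quasinilpotent operator on $E$, and let $U=I+N$. The following are equivalent:
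\begin{enumerate}
\item[(a)] the laws of $UY$ and $Y$ are not mutually singular;
\item[(b)] $U\CH=\CH$ and $UU^*-I\in S_2(\CH)$, where the adjoint is taken in $\CH$;
\item[(c)] $N\in S_2(\CH)$.
\end{enumerate}
In that case the two laws are equivalent.
\end{proposition}

\begin{remark}
The implications (c)$\Rightarrow$(b)$\Leftrightarrow$(a) are classical; see \cite{ZZ} for the form of the density under (c). The representation theorems of \cite{Hit,KO} realize an equivalent Gaussian law through \emph{some} Hilbert--Schmidt Volterra operator. The content of (b)$\Rightarrow$(c) is that the \emph{given} operator must be Hilbert--Schmidt, with no assumption on the filtration of $Y$. The device of combining Carleman's resolvent bound with Levinson's theorem comes from the theory of decomposable operators \cite{LM,RR}. The estimator $\check a_n$ adapts Chebyshev acceleration of the power method \cite{FS}.
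\end{remark}

Section~\ref{sec-pre} introduces the Hilbert spaces and lists the known results that we use. Section~\ref{sec-prop} proves Proposition~\ref{prop-rigid}, and Section~\ref{sec-main} proves Theorems~\ref{thm-crit} and~\ref{thm-test}. Theorems~\ref{thm-ss} and~\ref{thm-disc} are proved in Sections~\ref{sec-ss} and~\ref{sec-disc}. The letter $C$ stands for a positive constant that may change at each occurrence.

\section{Preliminary}\label{sec-pre}

\subsection{The canonical Hilbert space and the integration operator}
Let $\iota(t)=t$ and $Y^\alpha=G+\alpha\iota$. Put $Y=G$ in the model (OU). In the model (V) put $Y=G+\xi\iota$, with $\xi$ standard normal and independent of $G$. In both cases $Y$ has covariance $Q$.

Let $E=C[0,T]$. For $m,m'\in E^*$ set $\innp{m,m'}=\E[m(Y)m'(Y)]$. The canonical Hilbert space $\FH$ is the completion of $E^*$, modulo null vectors, for the seminorm $\norm m=\innp{m,m}^{1/2}$. The point mass $\delta_t$ corresponds to the indicator of $[0,t]$ in the notation of \cite{CGL}. The dual of $\FH$ is the Cameron--Martin space
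\[
\CH=\Big\{h\in E:\ |h|_\CH:=\sup_{\norm m\le1}|m(h)|<\infty\Big\}.
\]
It is the reproducing kernel Hilbert space of $Q$, and the supremum may be restricted to finitely supported $m$.

For a bounded operator $N$ on $E$, write $mN=m\circ N$. By the closed graph theorem, $N\CH\subset\CH$ if and only if $\norm{mN}\le C\norm m$ for all $m\in E^*$. We fix an orthonormal basis $(e_j)$ of $\FH$ with $e_j\in E^*$. The Hilbert--Schmidt norm of such an $N$ on $\CH$ is given by $\norm N_2^2=\sum_j\norm{e_jN}^2$.

Define the quasinilpotent operators
\[
Vx(t)=\int_0^tx(s)\,\dif s,\qquad B_\theta x(t)=V(I-\theta V)^{-1}x(t)=\int_0^te^{\theta(t-s)}x(s)\,\dif s
\]
on $E$. Equation \eqref{model} reads
\begin{equation}\label{sol}
X-\theta VX=Y^\alpha,\qquad\text{so that}\qquad VX=B_\theta Y^\alpha .
\end{equation}
For all $\theta,\tau$ we have
\begin{equation}\label{res}
I+(\theta-\tau)B_\theta=(I-\tau V)(I-\theta V)^{-1},\qquad B_\tau=B_\theta\big(I+(\theta-\tau)B_\theta\big)^{-1}.
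\end{equation}

\begin{lemma}\label{lem-HS}
We have $\CI_T<\infty$ if and only if $V\in S_2(\CH)$, and then $\CI_T=\norm V_2^2$. The same holds for $\CI_\infty$ and the reproducing kernel Hilbert space $\CH_\infty$ of $Q$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\Sigma$ and let $m_k=\sum_iu_{k,i}\delta_{t_i}$. The $m_k$ are orthogonal in $\FH$, and the trace in \eqref{info} equals
\[
\sum_k\frac{\norm{m_kV}^2}{\norm{m_k}^2+\varepsilon}.
\]
If $V\in S_2(\CH)$, this is at most $\norm V_2^2$.

Conversely, let $\CI_T<\infty$. Letting $\varepsilon\downarrow0$ shows that $\norm{m_k}=0$ forces $\norm{m_kV}=0$, and that the map $m\mapsto mV$ on the span of the $\delta_{t_i}$ has squared Hilbert--Schmidt norm at most $\CI_T$. The union of these spans is dense in $\FH$. So the map extends to $\FH$ with the same bound, and its dual is $V$ acting on $\CH$. The argument on $[0,\infty)$ is identical, with compactly supported measures in place of $E^*$.
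\end{proof}

The next lemma transfers estimates from $Y$ to the actual input $Y^\alpha$.

\begin{lemma}\label{lem-transfer}
In either model there is a constant $C_\alpha$, depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] If $p$ is a polynomial of degree at most two in finitely many elements of $E^*$, then $\E p(Y^\alpha)^2\le C_\alpha\E p(Y)^2$.
\item[(ii)] If $m_j\in E^*$ and $0<J=\sum_j\norm{m_j}^2<\infty$, then $P\big(\sum_jm_j(Y^\alpha)^2\le\varepsilon J\big)\le C_\alpha\sqrt\varepsilon$ for all $\varepsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is trivial in the model (OU). In the model (V), condition on $G$. The function $u\mapsto p(G+u\iota)$ lies in the three-dimensional space of quadratic polynomials, on which evaluation at $\alpha$ is bounded for the norm of $L^2(\mathcal N(0,1))$.

For (ii), note that $\E m(Y^\alpha)^2=\norm m^2$ in the model (OU), and $\E m(Y^\alpha)^2\ge\min(1,\alpha^2)\norm m^2$ in the model (V). The Carbery--Wright inequality \cite{CW} states that a nonzero nonnegative quadratic polynomial $A$ of a Gaussian vector satisfies $P(A\le\varepsilon\E A)\le C\sqrt\varepsilon$, with $C$ absolute. Apply it to a finite partial sum for which $\sum\norm{m_j}^2\ge J/2$.
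\end{proof}

\subsection{Known results}
Spaces are complexified whenever spectra are discussed.

\begin{enumerate}
\item[(F1)] (Feldman--H\'ajek; \cite[Sections 2.7 and 6.4]{Bog}.) Two Gaussian laws on a separable Banach space are equivalent or singular. If $U$ is bounded and invertible on that space, the laws of $UY$ and $Y$ are equivalent if and only if $U\CH=\CH$ and $UU^*-I\in S_2(\CH)$.

\item[(F2)] In any finite dimension, the total variation distance between $\mathcal N(b,I+D)$ and $\mathcal N(0,I)$ is at most $2(|b|+\norm D_2)$. This is trivial if $\norm D_2>\frac12$. Otherwise the relative entropy is at most $\frac12(|b|^2+\norm D_2^2)$, and Pinsker's inequality applies.

\item[(F3)] (Carleman; \cite[Section XI.6]{DS}.) For $A\in S_2$ with eigenvalues $\lambda_j$, the determinant $\det_2(I-A)=\prod_j(1-\lambda_j)e^{\lambda_j}$ depends holomorphically on $A$. It satisfies $|\det_2(I-A)|\le e^{\norm A_2^2/2}$ and, when $I-A$ is invertible,
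\[
|{\det}_2(I-A)|\,\norm{(I-A)^{-1}}\le e^{(1+\norm A_2^2)/2}.
\]

\item[(F4)] (\cite[Sections III.8 and V.5]{GK1}.) If $A$ is of trace class and has no nonzero eigenvalue, then $\tr A=0$ and $\norm{(I-A)^{-1}}\le\prod_j(1+s_j(A))$, where $s_j(A)$ are the singular values.

\item[(F5)] (Sakhnovich, Matsaev; \cite[Chapter III]{GK2}.) If $A$ is compact and quasinilpotent and $A+A^*\in S_2$, then $A\in S_2$.

\item[(F6)] (Levinson; \cite[Section VII.D]{Koo}.) Let $M:(0,b)\to[e,\infty)$ be nonincreasing with $\int_0^b\log\log M(y)\,\dif y<\infty$. Then the holomorphic functions on the rectangle $|x|<a$, $|y|<b$ that satisfy $|F(x+iy)|\le M(|y|)$ for $y\neq0$ are uniformly bounded on its compact subsets.

\item[(F7)] (Szeg\H o; \cite[Chapter 4]{Hof}.) Let $\sigma$ be a finite measure on the unit circle, and let $\sigma'$ be the density of its absolutely continuous part with respect to normalized arc length $\ell$. The infimum of $\int|p|^2\dif\sigma$ over polynomials with $p(0)=1$ equals $\exp\int\log\sigma'\,\dif\ell$.
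\end{enumerate}

\section{Proof of Proposition~\ref{prop-rigid}}\label{sec-prop}

By (F1), statements (a) and (b) are equivalent, and they imply equivalence of the laws. Assume (c). Then $N$ is compact on $\CH$, and it has no nonzero eigenvalue there because it has none on $E$. So $U$ is invertible on $\CH$, and $UU^*-I=N+N^*+NN^*\in S_2(\CH)$. This is (b). It remains to prove (b)$\Rightarrow$(c), which we do in three steps.

\medskip
\emph{Step 1. The resolvent off the unit circle.}
Write $U=(UU^*)^{1/2}U_0$ on $\CH$, with $U_0$ unitary. Since
\[
(UU^*)^{1/2}-I=(UU^*-I)\big((UU^*)^{1/2}+I\big)^{-1},
\]
we have $U-U_0\in S_2(\CH)$. For $|z|\ne1$ let $d(z)=\big||z|-1\big|$ and $A(z)=(z-U_0)^{-1}(U-U_0)$. Then
\[
z-U=(z-U_0)(I-A(z)),\qquad\norm{A(z)}_2\le C/d(z).
\]
The operator $z-U$ is injective, since it is injective on $E$. So $I-A(z)$ is injective, and it is invertible by the Fredholm alternative. By (F3), $D(z)=\det_2(I-A(z))$ is holomorphic and zero-free on $|z|<1$ and on $1<|z|\le\infty$, and $\log|D(z)|\le C_0\,d(z)^{-2}$.

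Fix $z$ with $|z|<1$. The function $w\mapsto4C_0\,d(z)^{-2}-\log|D(w)|$ is nonnegative and harmonic on $|w|\le(1+|z|)/2$. Harnack's inequality between $0$ and $z$ gives $-\log|D(z)|\le Cd(z)^{-3}$. The same argument for $D(1/w)$ covers $1<|z|<2$. By (F3) again,
\begin{equation}\label{resbound}
\norm{(z-U)^{-1}}_{\CH\to\CH}\le\exp\big(Cd(z)^{-3}\big),\qquad0<d(z)<1 .
\end{equation}

\emph{Step 2. The spectrum of $U$ on $\CH$ is contained in $\{1\}$.}
For $|h|_\CH\le1$ and $m\in E^*$ with $\norm m\le1$, let
\[
F_{m,h}(z)=m\big((z-U)^{-1}h\big),
\]
where the resolvent is taken in $E$. Since $N$ is quasinilpotent on $E$, this function is holomorphic on $\mathbb C\setminus\{1\}$. Off the unit circle the resolvents in $E$ and in $\CH$ agree on $\CH$, so $|F_{m,h}(z)|$ is bounded by the right side of \eqref{resbound}.

Let $|z_0|=1$ and $z_0\ne1$. In the local coordinate $z=z_0e^{iw}$, the distance $d(z)$ is comparable to $|\operatorname{Im}w|$. So (F6) applies with $M(y)=\exp(Cy^{-3})$, and it gives $\sup_{m,h}|F_{m,h}(z_0)|<\infty$. By the definition of $\CH$, the operator $(z_0-U)^{-1}$ therefore maps $\CH$ boundedly into itself.

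\medskip
\emph{Step 3. Conclusion.}
The unitary operator $U_0$ differs from $U$ by a compact operator, so its essential spectrum is contained in $\{1\}$. By the spectral theorem $U_0-I$ is compact, and hence so is $N$. By Step 2, $A=N(U+I)^{-1}=(U-I)(U+I)^{-1}$ is well defined, compact and quasinilpotent on $\CH$. Moreover
\[
A+A^*=2(U+I)^{-1}(UU^*-I)(U^*+I)^{-1}\in S_2(\CH).
\]
By (F5), $A\in S_2(\CH)$. Hence $N=A(U+I)\in S_2(\CH)$. \qed

\section{Proofs of Theorems~\ref{thm-crit} and~\ref{thm-test}}\label{sec-main}

\begin{lemma}\label{lem-all}
If $B_\theta\in S_2(\CH)$ for one $\theta$, then $B_\tau\in S_2(\CH)$ for every $\tau$, and
\begin{equation}\label{compare}
\norm{B_\tau}_2^2\le\norm{B_\theta}_2^2\exp\big(1+(\theta-\tau)^2\norm{B_\theta}_2^2\big).
\end{equation}
This happens if and only if $\CI_T<\infty$.
\end{lemma}
\begin{proof}
The operator $B_\theta$ has no nonzero eigenvalue, so $\det_2(I+(\theta-\tau)B_\theta)=1$. Now apply \eqref{res} and (F3). The last assertion follows from Lemma~\ref{lem-HS}, since $B_0=V$.
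\end{proof}

Let $\bar P_\theta$ be the law of $(I-\theta V)^{-1}Y$ on $E$. In the model (OU) it is the law of $X$. In the model (V) it is the mixture of the laws of $X$ over a standard normal $\alpha$.

\begin{proposition}\label{prop-nec}
The laws $\bar P_\theta$ are all equivalent if $\CI_T<\infty$, and pairwise singular otherwise. Moreover, let $\theta$ range over a nonempty open interval. If $\CI_T<\infty$, then $\theta$ is not exactly recoverable at time $T$. If $\CI_\infty<\infty$, then $\theta$ has no consistent estimator.
\end{proposition}
\begin{proof}
By \eqref{res}, the bijection $I-\tau V$ carries $\bar P_\theta$ and $\bar P_\tau$ to the laws of $(I+N)Y$ and $Y$, where $N=(\theta-\tau)B_\theta$. So the first assertion follows from Proposition~\ref{prop-rigid} and Lemma~\ref{lem-all}. An exact estimator equals $\theta$ almost surely under $\bar P_\theta$, which is impossible if these laws are equivalent.

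Now let $\CI_\infty<\infty$ and fix $\theta$. By \eqref{compare}, $\norm{B_\theta}_2$ is bounded in $T$. Choose $\tau\ne\theta$ in the interval so that $\norm N_2\le\frac1{12}$ for all $T$. Apply (F2) to the coordinates $e_1,\dots,e_n$. The matrix $D$ is a corner of the matrix of $N+N^*+NN^*$, so $\norm D_2\le3\norm N_2$. The $e_j$ generate the Borel $\sigma$-field up to null sets of the two equivalent laws. Letting $n\to\infty$ gives
\begin{equation}\label{tv}
d_{TV}(\bar P_\theta,\bar P_\tau)\le6|\theta-\tau|\,\norm{B_\theta}_2\le\tfrac12\qquad\text{for all }T.
\end{equation}
By dominated convergence, a consistent estimator is also consistent under $\bar P_\theta$ and $\bar P_\tau$. It would force this distance to tend to $1$.
\end{proof}

Pairwise singularity of uncountably many laws does not in general provide an exact estimator. We construct one using the fact that \eqref{sol} is linear in $\theta$.

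\begin{proposition}\label{prop-exact}
If $\CI_T=\infty$, then $\theta$ is exactly recoverable at time $T$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem-all}, no $B_\theta$ belongs to $S_2(\CH)$. Let $\CO=\{\theta\in\R:B_\theta\CH\subset\CH\}$. This set is open, by \eqref{res} and the Neumann series. We use linear statistics outside $\CO$ and quadratic statistics inside it.

\medskip
\emph{Step 1. There is a Borel linear subspace $L\subset E$ such that, for all values of the parameters, almost surely}
\begin{equation}\label{Lprop}
Y^\alpha\in L,\qquad\text{and}\qquad VX\in L\iff\theta\in\CO .
\end{equation}
For $k\ge1$ choose a subset $\Theta_k$ of $[-k,k]\setminus\CO$, with at most $2k2^k$ points, such that every point of $[-k,k]\setminus\CO$ is within $2^{-k}$ of $\Theta_k$. For $\tau\in\Theta_k$ no bound $\norm{mB_\tau}\le C\norm m$ holds. So there is $m_{k,\tau}\in E^*$ with $\norm{m_{k,\tau}B_\tau}=1$ and $\norm{m_{k,\tau}}\le2^{-k}$. Put
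\[
\Lambda_k(x)=\sum_{\tau\in\Theta_k}\big[m_{k,\tau}(x)^2+4^{-k}m_{k,\tau}(B_\tau x)^2\big],\qquad L=\{x\in E:\Lambda_k(x)\to0\}.
\]
Each $\Lambda_k^{1/2}$ is a continuous seminorm, so $L$ is a Borel linear subspace.

If $N$ is bounded on $E$ and $N\CH\subset\CH$, Lemma~\ref{lem-transfer}(i) gives $\E\Lambda_k(NY^\alpha)\le Ck2^{-k}$. This is summable, so $NY^\alpha\in L$ almost surely. We may take $N=I$, and also $N=B_\theta$ when $\theta\in\CO$.

Now let $\theta\notin\CO$. For $k\ge|\theta|$ take $\tau\in\Theta_k$ with $|\theta-\tau|\le2^{-k}$, and put $l_k=m_{k,\tau}(I+(\tau-\theta)B_\tau)$. Then $l_k(x)^2\le2\Lambda_k(x)$, so $l_k\to0$ pointwise on $L$. By \eqref{res}, $l_kB_\theta=m_{k,\tau}B_\tau$, which has norm one. Fatou's lemma and Lemma~\ref{lem-transfer}(ii) give, for every $\varepsilon>0$,
\[
P(B_\theta Y^\alpha\in L)\le\liminf_kP\big(l_k(B_\theta Y^\alpha)^2\le\varepsilon\big)\le C_\alpha\sqrt\varepsilon .
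\]
Together with \eqref{sol}, this proves \eqref{Lprop}.

\medskip
\emph{Step 2. There is a Borel set $S\subset E$ such that $Y^\alpha\in S$ almost surely for each $\alpha$, and such that for every $x\in E$ at most one $\theta\in\CO$ satisfies $x-\theta Vx\in S$.}

If $\CO$ is empty, take $S=E$. Otherwise $\CH$ is infinite-dimensional. Fix $\tau\in\CO$ and write $B=B_\tau$. By \eqref{res}, $I-sB$ is invertible on $\CH$ whenever $\tau+s\in\CO$. For distinct $\tau+s,\tau+s'\in\CO$, the operator
\[
U=(I-sB)^{-1}(I-s'B)=I+(s-s')B_{\tau+s}
\]
is thus invertible on $\CH$, and
\[
UU^*-I=(s-s')(I-sB)^{-1}\big[B+B^*-(s+s')BB^*\big](I-sB^*)^{-1}.
\]
Since $B_{\tau+s}\notin S_2(\CH)$, Proposition~\ref{prop-rigid} shows that $B+B^*-uBB^*\notin S_2(\CH)$ for every $u$ in the open set $\mathcal U$ of all such sums $s+s'$.

Let $D_n$ and $D_n'$ be the $n\times n$ corners of the matrices of $B+B^*$ and $BB^*$ in the basis dual to $(e_j)$. The continuous functions $u\mapsto\norm{D_n-uD_n'}_2$ increase to infinity on $\mathcal U$, hence uniformly on its compact subsets. So there are integers $n_k$ such that, for each $u\in\mathcal U$,
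\begin{equation}\label{dini}
\norm{D_{n_k}-uD'_{n_k}}_2\ge k\qquad\text{for all large }k.
\end{equation}
For $s\in\R$ and $y\in E$, let $v_k(s,y)$ be the column vector with entries $e_j(y-sBy)$, $j\le n_k$. The covariance matrix of $v_k(s,Y)$ is
\[
\Gamma_k(s)=I-sD_{n_k}+s^2D'_{n_k},
\]
and its operator norm is bounded in $k$. Let $\Pi_k$ be the orthogonal projection, for the Hilbert--Schmidt inner product, onto the span of $D_{n_k}$ and $D'_{n_k}$. Define
\[
Z_k(s,y)=k^{-1}\Pi_k\big[v_k(s,y)v_k(s,y)^\top-\Gamma_k(s)\big],\qquad S=\{y:\norm{Z_k(s,y)}_2\to0\text{ for }s=0,1,2\}.
\]
Since $Z_k$ is a quadratic polynomial in $s$, for $y\in S$ the convergence holds for every $s\in\R$.

If $v\sim\mathcal N(0,\Gamma)$ and $A$ is symmetric, then $\operatorname{Var}(v^\top Av)\le2\norm\Gamma^2\norm A_2^2$. As $\Pi_k$ has rank at most two, Lemma~\ref{lem-transfer}(i) gives $\E\norm{Z_k(s,Y^\alpha)}_2^2\le Ck^{-2}$. Hence $Y^\alpha\in S$ almost surely.

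Suppose that $y=x-(\tau+s)Vx$ and $y'=x-(\tau+s')Vx$ both lie in $S$, for distinct $\tau+s,\tau+s'\in\CO$. By \eqref{res}, $(I-s'B)y=(I-sB)y'$, that is, $v_k(s',y)=v_k(s,y')$. Therefore
\[
Z_k(s',y)-Z_k(s,y')=k^{-1}(s'-s)\big[D_{n_k}-(s+s')D'_{n_k}\big].
\]
The left side tends to zero in norm, which contradicts \eqref{dini}.

\medskip
\emph{Step 3. The estimator.}
Consider the Borel subset
\[
\{(x,\vartheta):Vx\notin L,\ x-\vartheta Vx\in L\}\cup\{(x,\vartheta):Vx\in L,\ \vartheta\in\CO,\ x-\vartheta Vx\in S\}
\]
of $E\times\R$. It has at most one point above each $x$, by the linearity of $L$ and by Step 2. By the Lusin--Souslin theorem it is the graph of a Borel function on a Borel subset of $E$. Extend this function by zero. By Steps 1 and 2, $(X,\theta)$ lies on the graph almost surely, for every value of the parameters.
\end{proof}

\begin{proposition}\label{prop-reg}
If $0<\CI_T<\infty$, there is an estimator $\hat\theta_T$ such that, for all values of the parameters and all $u\geq1$,
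\[
P\big(\norm{B_\theta}_2\,|\hat\theta_T-\theta|>u\big)\le Cu^{-2/5},
\]
where $C$ depends only on $\alpha$.
\end{proposition}
\begin{proof}
The estimator is modelled on the likelihood formula discussed in \cite{ZZ}. Choose increasing integers $n_k$ with $\sum_{j>n_k}\norm{e_jV}^2\le4^{-k}$, and set
\[
A=\sum_je_j(VX)^2,\qquad\hat\theta_T=\frac1A\lim_{k\to\infty}\sum_{j\le n_k}\big[e_j(X)e_j(VX)-\innp{e_j,e_jV}\big],
\]
with value zero where this is undefined. Let $J=\norm{B_\theta}_2^2$, which is finite and positive by Lemma~\ref{lem-all}. By \eqref{sol} and Lemma~\ref{lem-transfer}, $A$ is almost surely finite and $P(A\le\varepsilon J)\le C_\alpha\sqrt\varepsilon$.

Put $M_n(y)=\sum_{j\le n}[e_j(y)e_j(B_\theta y)-\innp{e_j,e_jB_\theta}]$. By Wick's formula and Bessel's inequality,
\[
\E\big(M_{n'}(Y)-M_n(Y)\big)^2=\sum_{n<j\le n'}\norm{e_jB_\theta}^2+\sum_{n<i,j\le n'}\innp{e_i,e_jB_\theta}\innp{e_j,e_iB_\theta}\le2\sum_{n<j\le n'}\norm{e_jB_\theta}^2 .
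\]
Since $B_\theta=V(I+\theta B_\theta)$, we have $\norm{e_jB_\theta}\le\norm{I+\theta B_\theta}\,\norm{e_jV}$. By Lemma~\ref{lem-transfer}(i), $M_{n_k}(Y^\alpha)$ therefore converges almost surely and in $L^2$ to a limit $M$ with $\E M^2\le2C_\alpha J$.

The operator $B_\theta-V=\theta VB_\theta$ is of trace class on $\CH$ and has no nonzero eigenvalue. By (F4), $\sum_j\innp{e_j,e_j(B_\theta-V)}=0$. Substituting $X=Y^\alpha+\theta VX$ in the definition of $\hat\theta_T$ now gives $\hat\theta_T-\theta=M/A$. Hence
\[
P\big(\sqrt J\,|\hat\theta_T-\theta|>u\big)\le P(A\le\varepsilon J)+P\big(|M|>u\varepsilon\sqrt J\big)\le C_\alpha\sqrt\varepsilon+\frac{2C_\alpha}{u^2\varepsilon^2}.
\]
Take $\varepsilon=u^{-4/5}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm-crit}.}
Propositions~\ref{prop-nec} and~\ref{prop-exact} give everything except sufficiency in (ii). Let $\CI_\infty=\infty$. If $\CI_T=\infty$ for some finite $T$, use the exact estimator. Otherwise $\CI_T$ is finite and tends to infinity. By \eqref{compare} with $\tau=0$, $\norm{B_\theta}_2\to\infty$ as $T\to\infty$ for every $\theta$. So the estimators of Proposition~\ref{prop-reg} are consistent. \qed

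\medskip
\noindent{\bf Proof of Theorem~\ref{thm-test}.}
Assume \eqref{tack} and $\E G_t^2=O(e^{t\psi(t)})$. Since $\psi\ge1$, we have $Q(t,t)\le Ce^{t\psi(t)}$ in both models. Thus
\begin{equation}\label{growth}
|h(t)|\le C|h|_{\CH_\infty}e^{t\psi(t)/2},\qquad h\in\CH_\infty .
\end{equation}
Suppose that there is no consistent estimator. By Theorem~\ref{thm-crit} and Lemma~\ref{lem-HS}, $V\in S_2(\CH_\infty)$. In Steps 1--3 we deduce $\CH_\infty=\{0\}$, which contradicts $R\not\equiv0$. Step 4 proves the converse.

\medskip
\emph{Step 1. Growth of the resolvent.}
Let $\sigma_j=s_j(V^3)$, computed on $\CH_\infty$. Since $s_{3j-2}(V^3)\le s_j(V)^3$, we have $\sum_j\sigma_j^{2/3}<\infty$. The operator $V^3$ has no nonzero eigenvalue, and $B_r=V(I+rV+r^2V^2)(I-r^3V^3)^{-1}$. So (F4) gives, for $r>0$,
\[
\log\norm{B_r}_{\CH_\infty\to\CH_\infty}\le g(r):=C+2\log(1+r)+\sum_j\log(1+r^3\sigma_j).
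\]
By scaling, $\int_0^\infty r^{-3}\log(1+r^3\sigma)\,\dif r=C\sigma^{2/3}$. Hence $\int_1^\infty r^{-3}g(r)\,\dif r<\infty$. As $g$ is increasing, $\sum_k4^{-k}g(2^{k+1})<\infty$.

For large $k$ let $t_k=\psi^{-1}(2^k)$. Since $\int_{t_k}^{t_{k+1}}\dif t/\psi(t)\le2^{-k}t_{k+1}$, condition \eqref{tack} gives $\sum_k2^{-k}t_k=\infty$. Comparing the two series, we obtain
\begin{equation}\label{good}
g(2^{k+1})\le2^kt_k/4\qquad\text{for infinitely many }k.
\end{equation}

\emph{Step 2. Laplace transforms are small on dyadic intervals.}
Let $|h|_{\CH_\infty}\le1$ and $b>0$, and put
\[
F_b(z)=\int_0^be^{-zs}h(s)\,\dif s=e^{-zb}B_zh(b).
\]
Take $k$ as in \eqref{good} with $t_k\ge b$, and let $r\in[2^k,2^{k+1}]$. Applying \eqref{growth} to $B_rh$ and to $h$ gives
\begin{gather*}
|F_{t_k}(r)|\le C\exp\big(-2^kt_k+\tfrac122^kt_k+g(2^{k+1})\big)\le Ce^{-2^kt_k/4},\\
|F_{t_k}(r)-F_b(r)|\le C\int_b^{t_k}e^{-2^ks/2}\,\dif s\le Ce^{-2^kb/2}.
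\end{gather*}
So there is $C_b$ such that $|F_b|\le C_b$ on $\re z\ge0$, and $|F_b|\le C_be^{-2^kb/4}$ on $[2^k,2^{k+1}]$ for infinitely many $k$.

\medskip
\emph{Step 3. The function $h$ vanishes.}
Let $\omega(z)$ be the harmonic measure of $[1,2]$ in the domain $\{\re z>0\}\setminus[1,2]$. It is positive and vanishes on the imaginary axis. By reflection and Hopf's lemma, $\omega(z)=c_0\re z+O(|z|^2)$ near $0$, with an absolute constant $c_0>0$. For the integers $k$ of Step 2, the two-constants theorem gives
\[
|F_b(z)|\le C_b\exp\big(-\tfrac b4\,2^k\omega(2^{-k}z)\big),\qquad\re z>0,\ |z|<2^k.
\]
Letting $k\to\infty$ yields $|F_b(z)|\le C_be^{-c_0b\re z/4}$ in the whole right half-plane. By the Paley--Wiener theorem, $h=0$ on $[0,\min(1,c_0/4)\,b]$. Since $b$ is arbitrary, $h=0$.

\medskip
\emph{Step 4. Sharpness.}
Suppose that \eqref{tack} fails. Let $v(t)=\exp(\int_0^t\psi)-1$ and $G_t=W_{v(t)}$. Then $\E G_t^2\le e^{t\psi(t)}$. The reproducing kernel space of $R$ consists of the locally absolutely continuous $h$ with $h(0)=0$ and $|h|^2=\int_0^\infty h'(t)^2/v'(t)\,\dif t<\infty$. For an orthonormal basis $(h_j)$ we have $\sum_jh_j(t)^2=v(t)$, so
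\[
\sum_j|Vh_j|^2=\int_0^\infty\frac{v(t)}{v'(t)}\,\dif t\le\int_0^\infty\frac{\dif t}{\psi(t)}<\infty .
\]
Since $v'\ge\psi$, the function $\iota$ belongs to this space. So the kernel $R(s,t)+st$ defines the same space with an equivalent norm. Thus $\CI_\infty<\infty$ in both models, and Theorem~\ref{thm-crit} excludes a consistent estimator. \qed

\section{Proof of Theorem~\ref{thm-ss}}\label{sec-ss}

For $\re w>0$ let $\varkappa(w)$ be the supremum of $|F(w)|^2$ over all finite sums $F(z)=\sum_jc_jt_j^{H+z}$, with $c_j\in\mathbb C$ and $0<t_j\le1$, such that $\int|F(i\lambda)|^2\nu(\dif\lambda)\le1$. The last integral equals $\E|\sum_jc_jG_{t_j}|^2$. The following lemma is the classical half-plane form of (F7), which goes back to Krein.

\begin{lemma}\label{lem-szego}
For $w=x+iy$ with $x>0$,
\[
\varkappa(w)=\frac1{4\pi x}\exp\Big(-\frac1\pi\int_\R\frac{x\log f(u)\,\dif u}{x^2+(u-y)^2}\Big).
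\]
In particular, $\varkappa$ is finite everywhere if
\begin{equation}\label{szego}
\int_\R\frac{\log f(u)}{1+u^2}\,\dif u>-\infty,
\end{equation}
and infinite everywhere otherwise.
\end{lemma}
\begin{proof}
Place $\nu$ on the imaginary axis and let $\zeta=(z-w)/(z+\bar w)$. The sums $F$ and the polynomials in $\zeta$ have the same closure in $L^2(\nu+\delta_w)$. Indeed, $(z+\bar w)^{-k}$ is an absolutely convergent integral of the functions $e^{-sz}$, $s\ge0$. Conversely, $e^{-sz}$ is a bounded holomorphic function of $\zeta$ in the unit disc, continuous up to the boundary except at $\zeta=1$. Off that point it is the bounded pointwise limit of its Fej\'er means.

Normalized arc length in $\zeta$ corresponds to the Cauchy density $p(u)=\pi^{-1}x/(x^2+(u-y)^2)$. So (F7) gives $1/\varkappa(w)=\exp\int p\log(f/p)$. Finally, $-\int p\log p=\log(4\pi x)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm-ss}.}
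\emph{Step 1. The model (OU).}
Multiplying the times by $T$ multiplies $\Sigma$ by $T^{2H}$ and $\Sigma'$ by $T^{2H+2}$. So $\CI_T=T^2\CI_1$. Let $v_\lambda$ be the column vector $(t_j^{H+1+i\lambda})_j$. Integrating the spectral representation of $R$ gives
\[
\tr\big[(\Sigma+\varepsilon I)^{-1}\Sigma'\big]=\int_\R\frac{v_\lambda^*(\Sigma+\varepsilon I)^{-1}v_\lambda}{(1+H)^2+\lambda^2}\,\nu(\dif\lambda).
\]
The numerator equals $\sup_{c\ne0}|\sum_jc_jt_j^{H+1+i\lambda}|^2/(c^*\Sigma c+\varepsilon|c|^2)$. It is at most $\varkappa(1+i\lambda)$, and it increases to this value as $\varepsilon\downarrow0$ and the times exhaust a countable dense subset of $(0,1]$. Monotone convergence and Lemma~\ref{lem-szego} give \eqref{ssformula}.

\medskip
\emph{Step 2. The model (V).}
Let $\CH_G$ be the Cameron--Martin space of $G$ on $[0,T]$, so that $\CH=\CH_G+\R\iota$. For $x>0$, the function $t^{H+x}$ belongs to $\CH_G$ if and only if $\varkappa(x)<\infty$. If \eqref{szego} holds, then $\iota\in\CH_G$. The two spaces then coincide, with equivalent norms, and Lemma~\ref{lem-HS} gives the claim.

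Suppose that \eqref{szego} fails. Then \eqref{ssformula} is infinite, and neither $t$ nor $t^2$ belongs to $\CH_G$. If $V\iota\in\CH$, then $h(t)=t^2+ct$ lies in $\CH_G$ for some $c$. By self-similarity so does $h(t/2)$, and hence so does $h(t)-2h(t/2)=t^2/2$. This is impossible. Thus $V\CH\not\subset\CH$, so $\CI_T=\infty$ and $\theta$ is exactly recoverable. Since $\iota\notin\CH_G$, there are $m_k\in E^*$ with $m_k(\iota)=1$ and $\E m_k(G)^2\le2^{-k}$. Then $\alpha=\lim_km_k(X-\theta VX)$ almost surely, so $\alpha$ is exactly recoverable too.

\medskip
\emph{Step 3. Examples~\ref{ex1}--\ref{ex2}.}
Let $r(u)=R(e^{-u/2},e^{u/2})=\int e^{i\lambda u}\nu(\dif\lambda)$. In these two examples $r(u)$ equals
\[
\pm\tfrac12\big[2\cosh Hu-(2\cosh\tfrac u2)^{2H}\big]\qquad\text{and}\qquad2\cosh Hu-(2\cosh H'u)^K,
\]
respectively. Both are analytic near $0$. Hence $\int e^{\delta|u|}f(u)\,\dif u<\infty$ for some $\delta>0$. Since $\log f(u)\le e^{\delta|u|}f(u)-\delta|u|$, condition \eqref{szego} fails, and Step 2 applies.

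\medskip
\emph{Step 4. Example~\ref{ex3}.}
In all five cases $r$ is even and smooth away from $0$, and $r(u)=e^{Hu}R(e^{-u},1)$. For small $s$, $R(s,1)$ is a finite sum of convergent power series, without constant terms, in the variables $s$, $s^{2H}$ and $s^{2H'}$. The exponents $1$, $2H$ and $2H'$ all exceed $H$. So $r$ and its derivatives decay exponentially at infinity. Consequently $\nu(\dif\lambda)=f(\lambda)\dif\lambda$ with $f$ real analytic.

Near the origin, $r(u)=a_0(u)+|u|a_1(u)+|u|^{2H}a_2(u)$, with even analytic functions $a_i$, where
\begin{itemize}
\item $a_1(0)<0$ and $a_2=0$ in cases (a) and (b);
\item $a_1=0$ and $a_2(0)=-\frac12$ in cases (c) and (d);
\item $a_1(0)=\frac H2$ and $a_2(0)=-\frac12$ in case (e), where $H\le\frac12$.
\end{itemize}
For $0<p<2$ and a smooth, even, compactly supported $\chi$, the Fourier transform of $|u|^p\chi(u)$ is $\big(-2\Gamma(p+1)\sin(\pi p/2)\chi(0)+o(1)\big)|\lambda|^{-p-1}$ as $|\lambda|\to\infty$. Therefore $f(\lambda)\sim c|\lambda|^{-p-1}$ with $c>0$, where $p=1$ in cases (a), (b) and $p=2H$ in the other cases.

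In particular, $f$ has finitely many zeros, each of finite order. So $\log[f(u)(1+u^2)^{(p+1)/2}]$ is the sum of a bounded function and an integrable function. Also,
\[
\frac1\pi\int_\R\frac{\log(1+u^2)\,\dif u}{1+(u-\lambda)^2}=\log(4+\lambda^2).
\]
Hence the exponential in \eqref{ssformula} is at most $C(4+\lambda^2)^{(p+1)/2}$, and its product with $f(\lambda)$ is bounded. Thus $\CI_T<\infty$, and Theorem~\ref{thm-crit} completes the proof. \qed

\section{Proof of Theorem~\ref{thm-disc}}\label{sec-disc}

In this section constants do not depend on $n$ or $\Delta$, and they are locally uniform in $(\theta,\mu)$. Put
\[
a=e^{\theta\Delta},\qquad\rho=\rho(\theta)=(\sqrt a+\sqrt{a-1})^2,\qquad w_\theta(r)=\frac{C_Hr^{1-2H}}{(\theta+r)^2}.
\]
Then $\gamma_n=\rho^n$, and $w_\theta$ is integrable on $(0,\infty)$. We have $\log\rho=2\operatorname{arsinh}\sqrt{a-1}$, which is comparable to $\sqrt{\theta\Delta}$ as long as $\theta\Delta$ is bounded. Also $\partial_\theta\log\rho=\Delta\sqrt{a/(a-1)}\le C$. In particular, for some $c_1>0$,
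\begin{equation}\label{rholarge}
\rho^n\ge e^{c_1\sqrt{nT}}\ge e^{c_1\sqrt{nT_0}}.
\end{equation}

The operator $(I-\theta V)^{-1}$ maps $1-e^{-rt}$ to $r(e^{\theta t}-e^{-rt})/(\theta+r)$. By the stochastic Fubini theorem,
\[
X_t=\mu(e^{\theta t}-1)+\int_0^\infty(e^{\theta t}-e^{-rt})\sqrt{w_\theta(r)}\,\dif W_r .
\]
For a real polynomial $p$ write $\eta[p]=\int_0^\infty p(e^{-r\Delta})\sqrt{w_\theta(r)}\,\dif W_r$ and $\norm p_\theta^2=\E\,\eta[p]^2$. Let $\innp{\cdot,\cdot}_\theta$ be the corresponding inner product. Then
\begin{equation}\label{Xp}
X[p]=Zp(a)-\mu p(1)-\eta[p],\qquad Z=\mu+\eta[1].
\end{equation}
The variable $Z$ is a nondegenerate Gaussian that does not depend on $n$ or $\Delta$.

\begin{lemma}\label{lem-poly}
For large $n$, every polynomial $p$ of degree at most $n$ satisfies
\[
|p(e^{\theta'\Delta})|\le C\rho(\theta')^n\norm p_\theta\quad(\theta\le\theta'\le\theta+1),\qquad|p(1)|\le C(nT)^{1-H}\norm p_\theta .
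\]
\end{lemma}
\begin{proof}
Let $0<\delta\le\theta+1$ and $b=e^{\delta\Delta}$. The Green function $g$ of the complement of $[0,1]$, with pole at infinity, satisfies $g(b)=\log\rho(\delta)$. The harmonic measure seen from $b$ has density $\sqrt{b(b-1)}/\big(\pi(b-x)\sqrt{x(1-x)}\big)$ on $[0,1]$. In the variable $r$, where $x=e^{-r\Delta}$, it becomes the probability density
\begin{equation}\label{hm}
\omega_\delta(r)=\frac{\Delta\sqrt{b-1}}{2\pi\sinh\big((\delta+r)\Delta/2\big)\sqrt{1-e^{-r\Delta}}}\le\frac{C\sqrt\delta}{(\delta+r)\sqrt r}.
\end{equation}
Here we used $b-1\le C\delta\Delta$, $1-e^{-y}\ge y/(1+y)$ and $y\sqrt{1+y}\le C\sinh(y/2)$.

The function $\log|p|-ng$ is subharmonic off $[0,1]$, including at infinity. So
\[
\log|p(b)|\le n\log\rho(\delta)+\int_0^\infty\log|p(e^{-r\Delta})|\,\omega_\delta(r)\,\dif r .
\]
By Jensen's inequality, for any positive weight $w$,
\begin{equation}\label{jensen}
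p(b)^2\le\rho(\delta)^{2n}\exp\Big(\int_0^\infty\omega_\delta\log^+\frac{\omega_\delta}w\,\dif r\Big)\int_0^\infty p(e^{-r\Delta})^2w(r)\,\dif r .
\end{equation}
Take $\delta=\theta'$ and $w=w_\theta$. By \eqref{hm} the exponential factor is bounded, which gives the first inequality.

For the second, take $\delta=1/(nT)=1/(n^2\Delta)$, so that $\rho(\delta)^n\le C$. Apply \eqref{jensen} to the polynomial $p(x/b)$ and the weight $w(r)=\delta^{2H-2}w_\theta(r+\delta)$. With $r=\delta s$, \eqref{hm} gives
\[
\omega_\delta(r)\,\dif r\le\frac{C\,\dif s}{(1+s)\sqrt s},\qquad\frac{\omega_\delta(r)}{w(r)}\le\frac{C(1+s)^{2H}}{\sqrt s}.
\]
So the exponential factor is again bounded, and $p(1)^2\le C\delta^{2H-2}\norm p_\theta^2$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm-disc}.}
\emph{Step 1. The upper bound for $\theta$.}
On $[0,1]$ we have $|\sT_k|\le1$, $0\le\sF_k\le1$ and $(1-x)\sF_k(x)\le k^{-2}$. Also $\sF_k(1)=1$. Writing $a=\cosh^2y$ with $e^{2y}=\rho$, we get $\sT_k(a)\ge\rho^k/2$ and $1\le\sF_k(a)\le\rho^k$.

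Since $j\le\sqrt{n/T_0}+1$, the polynomial $q$ is well defined for large $n$ and has degree $n-1$. As $\rho^j\le C$ and $j^{-2}\le\Delta$,
\[
q(a)\ge\rho^n/C,\qquad\text{while}\qquad|q(x)|\le1,\quad|(x-a)q(x)|\le a-1+j^{-2}\le C\Delta\quad\text{on }[0,1].
\]
By \eqref{Xp} and \eqref{rholarge},
\begin{equation}\label{ahat}
\check a_n-a=\frac{X[(x-a)q]}{X[q]}=\frac{O_P(\Delta)}{Zq(a)+O_P(1)}=O_P(\Delta\rho^{-n}).
\end{equation}
Hence $\check\theta_n-\theta=O_P(\rho^{-n})$.

\medskip
\emph{Step 2. The upper bound for $\mu$.}
Let $k=\lfloor n/2\rfloor$. By \eqref{cheb} and \eqref{Xp},
\[
\check\mu_n-\mu=-\frac{\eta[(x-a)\sF_k]+(\check a_n-a)(X[\sF_k]+\mu)}{\check a_n-1}.
\]
By \eqref{ahat}, the denominator exceeds $\theta\Delta/2$ with probability tending to one. The second term of the numerator is $O_P(\Delta\rho^{-n/2})$, which is $O_P(\Delta(nT)^{H-1})$ by \eqref{rholarge}.

For the first term, let $x=e^{-r\Delta}$. We have $a-x\le C\Delta(\theta+r)$, and
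\[
(a-x)\sF_k(x)\le\frac1{k^2}\Big(1+\frac{a-1}{1-x}\Big)\le\frac{C(\theta+r)}{k^2r}.
\]
Therefore
\[
\norm{(x-a)\sF_k}_\theta^2\le C\Delta^2\int_0^\infty\min\{1,(k^2\Delta r)^{-2}\}\,r^{1-2H}\dif r\le C\Delta^2(nT)^{2H-2}.
\]
This proves (i).

\medskip
\emph{Step 3. The lower bounds.}
Fix $(\theta,\mu)$. Let $\mathcal P$ be the space of polynomials of degree at most $n$ that vanish at $a$, and let $p_1,\dots,p_n$ be an orthonormal basis of $\mathcal P$ for $\innp{\cdot,\cdot}_\theta$. Since $X[1]=X_0=0$, the vector $(X[p_i])_{i\le n}$ is an invertible linear function of the sample. By \eqref{Xp}, under $(\theta,\mu)$ it has mean $(-\mu p_i(1))_i$ and covariance $I$.

Replacing $\mu$ by $\mu+c(nT)^{H-1}$ leaves the covariance unchanged. By Lemma~\ref{lem-poly} it moves the mean by a vector of length at most $Cc$. So (F2) gives the assertion for $\mu$ when $c$ is small.

Now let $\theta'=\theta+c\rho^{-n}$ with $0<c\le1$, and put $a'=e^{\theta'\Delta}$. By \eqref{rholarge}, $\rho(\theta')^n\le\rho^n\exp(Cn\rho^{-n})\le C\rho^n$. Each $p\in\mathcal P$ can be written as $(x-a)\tilde p$, with $\norm{\tilde p}_\theta\le\norm p_\theta/(a-1)$. Applying Lemma~\ref{lem-poly} to $\tilde p$ gives
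\[
|p(a')|\le C\,\frac{a'-a}{a-1}\,\rho^n\norm p_\theta\le Cc\norm p_\theta .
\]
So the vector $\ell=(p_i(a'))_i$ has length at most $Cc$. Since $w_{\theta'}\le w_\theta$, the vector $u=(\innp{1,p_i}_{\theta'})_i$ has length at most $\norm1_\theta$. By \eqref{Xp}, under $(\theta',\mu)$ the mean of $(X[p_i])_i$ is moved by $\mu\ell$, and the covariance is
\[
\big(\innp{p_i,p_{i'}}_{\theta'}\big)_{i,i'}-\ell u^\top-u\ell^\top+\norm1_{\theta'}^2\,\ell\ell^\top .
\]
As $|w_{\theta'}/w_\theta-1|\le C\rho^{-n}$, the first matrix differs from $I$ by at most $C\rho^{-n}$ in operator norm, hence by at most $C\sqrt n\rho^{-n}$ in Hilbert--Schmidt norm. The other three matrices have rank at most one and norm at most $Cc$. By (F2), the total variation distance is at most $C(c+\sqrt n\rho^{-n})$. By \eqref{rholarge}, this is below $\frac12$ for small $c$ and large $n$. This proves (ii). \qed

\end{document}
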